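\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Qh}{\mathbb{Q}_h}
\newcommand{\Vh}{\mathbb{V}_h}
\newcommand{\Th}{\mathbb{T}_h}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\Attn}{Attn}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\col}{col}

\title{Cancel a Gram Matrix: A Short Proof of the\\ C\'ea-type Lemma for Galerkin Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
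\maketitle

\begin{abstract}
In this paper, we give a short proof of the C\'ea-type lemma in \emph{Choose a Transformer: Fourier or Galerkin}~\cite{Cao}, which compares one softmax-free attention layer with a Petrov--Galerkin projection. The original argument passes through an inf-sup estimate, a Riesz map, a saddle point system and its Schur complement. We replace these by one observation: when keys and values coincide, their product is a Gram matrix, which the query weights can cancel. A linear readout then returns the best approximation exactly, at every sequence length. The proof needs no inf-sup condition, and it covers the layer normalization, which the original construction leaves out. The representation of the Petrov--Galerkin projection, the basis update theorem and the inf-sup bound are also recovered, each in a few lines.
\end{abstract}

\section{Introduction}

A numerical method for a partial differential equation (PDE) usually selects its answer from a finite dimensional space. Its error depends on how well that space approximates the solution, and on how close the selected element is to the best one. For Galerkin-type methods, C\'ea's lemma and its inf-sup versions settle the second question~\cite{EG}. Operator learners~\cite{DeepONet,FNO} raise the same question for a space that is learned from data.

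Cao~\cite{Cao} answered it for the Galerkin-type attention, a softmax-free variant of the attention in~\cite{Vaswani}. The main theorem there, \cite[Theorem 4.3]{Cao}, says that one such layer followed by a pointwise network can match a Petrov--Galerkin projection onto the space spanned by the columns of the query matrix. Its proof rests on four lemmas~\cite[Lemmas D.3--D.6]{Cao}. It verifies a discrete Ladyzhenskaya--Babu\v{s}ka--Brezzi (LBB) condition by a singular value decomposition, converts a min-max problem to a saddle point system, solves that system, and distributes the factors of the solution among the weight matrices.

We observe that no formula for the projection is needed. The projection lies in the span of the queries, so it is enough that the layer can deliver the queries to the pointwise network unchanged. This requires only that the key--value product be invertible.

\paragraph{Main contributions.}
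\begin{itemize}[topsep=0pt,leftmargin=1.5em]
\item \textbf{A proof by one cancellation.} The theorem follows from the invertibility of the Gram matrix of independent vectors (Section~\ref{sec:cancel}). The bilinear form and its LBB constant play no role.
\item \textbf{Layer normalization included.} The operator of~\cite{Cao} normalizes keys and values, whereas the construction there uses linear maps only. We prove the theorem for both operators (Theorem~\ref{thm:general}).
\item \textbf{The by-products are retained.} We recover the Petrov--Galerkin representation and the basis update (Theorem~\ref{thm:update}), as well as an LBB bound (Lemma~\ref{lem:lbb}), without a saddle point system or singular values.
\end{itemize}

\section{Related Works}

\paragraph{Attention-based operator learners.}
The statement and the setting are Cao's~\cite{Cao}. So are two devices that we keep: storing an inverse Gram matrix in a weight matrix, and using a linear readout that depends on the target. Linear attention scaled by the sequence length appears earlier in~\cite{Shen}. Later designs include~\cite{GCC}, which relates the normalizations to inverse Gram matrices, \cite{ONO}, which orthonormalizes the features, and~\cite{FuncAttn}, which solves a regularized least squares problem in learned bases. The original proof is the only earlier proof of the C\'ea-type lemma that we know.

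\paragraph{Attention and matrix inversion.}
Choosing weights that undo a fixed full-rank input is the idea behind the representation theorem of~\cite{Bhojanapalli}, which treats softmax attention of width at least the sequence length. The link between linear attention, inverse Gram matrices and least squares is developed in~\cite{Intention,OLS}. Viewing residual minimization in a dual norm as an orthogonal projection is standard for Petrov--Galerkin methods; see~\cite{DG}.

\paragraph{Studies on layer normalization.}
The geometry of layer normalization~\cite{Ba} is analyzed in~\cite{Brody}, and its effect on rank in~\cite{Wu}. To preserve rank we pass to a basis that is cardinal at $d$ grid points, a device familiar from discrete empirical interpolation~\cite{DEIM}. None of the results cited in this section is assumed in our proofs.

\section{The approximation problem in a latent space}
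\label{sec:setting}

Let $\cH$ be a real Hilbert space of functions on a bounded domain $\Omega\subset\R^m$. The domain carries a grid of $n$ points and mesh size $h$, with nodal basis $\phi_1,\dots,\phi_n\in\cH$. A vector $\bm u\in\R^n$ of degrees of freedom represents the function $E\bm u:=\sum_i u_i\phi_i$. We write $\col$ for the column space, $|\cdot|$ for the Euclidean norm, and $\bm e_j$ for the unit vectors of $\R^d$.

The current latent representation is a matrix $\y\in\R^{n\times d}$ of rank $d$, where $n>d>m$. The current weights give $Q=\y W^Q$, $K=\y W^K$ and $V=\y W^V$. The trial space is
\[
\Qh:=E(\col Q)=\{EQ\bm\lambda:\bm\lambda\in\R^d\},
\]
and $f_h$ denotes the orthogonal projection of $f\in\cH$ onto $\Qh$. The matrix $Q$ may be rank deficient.

For updated weights $\tW^Q,\tW^K,\tW^V\in\R^{d\times d}$, the Galerkin-type attention is
\begin{equation}
\label{eq:attn}
\Attn(\y):=\y\tW^Q S,\qquad S:=\frac1n\,\cN_K(\y\tW^K)^\top\cN_V(\y\tW^V).
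\end{equation}
The maps $\cN_K,\cN_V$ are layer normalizations in the architecture of~\cite{Cao}, and identities in its proof. The learner is $g_\theta(\y):=E\rho(\Attn(\y))$, where a pointwise network $\rho:\R^d\to\R$, the \emph{readout}, acts on each row, and $\theta$ collects all trainable parameters.

Let $\Vh$ be the $d$-dimensional test space represented by the columns of $V$ in a Hilbert space $\cV$. Let $\fb$ be a bilinear form that satisfies the LBB condition
\begin{equation}
\label{eq:lbb}
\|\fb(\cdot,q)\|_{\Vh'}:=\max_{0\ne v\in\Vh}\frac{|\fb(v,q)|}{\|v\|_{\cV}}\ge c\,\|q\|_{\cH}\qquad\text{for all }q\in\Qh
\end{equation}
with some $c>0$. Cao's theorem asserts that some $\theta$ achieves
\begin{equation}
\label{eq:cea}
\|f-g_\theta(\y)\|_{\cH}\le c^{-1}\min_{q\in\Qh}\max_{0\ne v\in\Vh}\frac{|\fb(v,f_h-q)|}{\|v\|_{\cV}}+\|f-f_h\|_{\cH}.
\end{equation}

\section{Attention-based best approximation}

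\subsection{Cancelling the Gram matrix}
\label{sec:cancel}

Take $\cN_K=\cN_V=\mathrm{id}$, as the original proof does, and set $\tW^K=\tW^V=I$. Then $S=\y^\top\y/n$, which is invertible because $\y$ has rank $d$. The choice $\tW^Q=W^QS^{-1}$ gives
\[
\Attn(\y)=\y W^QS^{-1}S=Q.
\]
Since $f_h\in\Qh$, we have $f_h=EQ\bm\lambda$ for some $\bm\lambda\in\R^d$. The readout $\rho(\bm z)=\bm z\cdot\bm\lambda$ therefore gives $g_\theta(\y)=f_h$. The first term on the right of~\eqref{eq:cea} is nonnegative, so we have proved the following.

\begin{theorem}[C\'ea-type lemma, simplified version]
\label{thm:simple}
Let $\cN_K=\cN_V=\mathrm{id}$. There are attention weights, independent of the target, such that every $f\in\cH$ admits a linear readout with $g_\theta(\y)=f_h$. In particular, \eqref{eq:cea} holds for every bilinear form $\fb$ and every $c>0$.
\end{theorem}

The version with layer normalization is proved in Appendix~\ref{app:proof}.

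\paragraph{Remarks on the strength of the result.}
The min-max term in~\eqref{eq:cea} is in fact zero, because $q=f_h$ is admissible. This is not an accident of the statement: the function constructed in~\cite{Cao} is also $f_h$. In a basis $\{q_i\}$ of $\Qh$, its coefficient vector is
\[
(BM^{-1}B^\top)^{-1}BM^{-1}\bm\zeta,\qquad B_{ij}=\fb(v_j,q_i),\quad \zeta_j=\fb(v_j,f_h),
\]
where $M$ is a Gram matrix of the basis $\{v_j\}$ of $\Vh$. If $f_h$ has coefficient vector $\bm\alpha$, then $\bm\zeta=B^\top\bm\alpha$, and the expression reduces to $\bm\alpha$. Both proofs thus produce the same function from one head of the same width and a linear readout.

The quasi-optimality constant is $1$, so it is independent of the sequence length $n$. Several targets can be approximated at once by giving the readout one column $\bm\lambda$ for each.

\subsection{Petrov--Galerkin projection and basis update}

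The original construction has one further feature: its readout is the vector of responses of the target to the test functions. We can arrange this too, for any test space and any right-hand side, including those for which the minimal residual is not zero.

\begin{theorem}[projection and basis update]
\label{thm:update}
Let $\Th$ be an inner product space spanned by $t_1,\dots,t_d$, and let $\fb$ be bilinear on $\Th\times\Qh$. There are $\tilde q_1,\dots,\tilde q_d\in\Qh$ such that, for every $\ell\in\Th'$,
\begin{equation}
\label{eq:update}
P\ell:=\sum_{l=1}^d\ell(t_l)\,\tilde q_l\quad\text{minimizes}\quad\|\ell-\fb(\cdot,q)\|_{\Th'}\quad\text{over }q\in\Qh.
\end{equation}
If the LBB condition holds on $\Th$, the minimizer is unique. With or without layer normalization, there are attention parameters independent of $\ell$ for which the readout $\rho(\bm z)=\sum_l\ell(t_l)z_l$ gives $g_\theta(\y)=P\ell$.
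\end{theorem}

The proof is in Appendix~\ref{app:update}. The case $\Th=\Vh$, $\ell=\fb(\cdot,f_h)$ is the representation built in the original proof. For the second application, let $k_l$ and $v_j$ be the functions represented by the columns of $K$ and $V$, and let $\fa$ be another bilinear form. Taking $t_l=k_l$ and $\ell=\fa(v_j,\cdot)$ shows that $\sum_l\fa(v_j,k_l)\tilde q_l$ minimizes the residual for every $j$. This is the basis update of~\cite[Theorem 4.4]{Cao}.

\section{Conclusion}

The C\'ea-type lemma holds because the key--value product can be made invertible, and the query weights can then cancel it. The result has the same limitations as the original: (i) the attention parameters depend on $\y$ and the readout depends on $f$, so it describes the capacity of a layer at one input; (ii) it does not bound the weights or show that training finds them; (iii) it does not estimate $\|f-f_h\|_{\cH}$, which depends on the learned space.

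\appendix

\section{Proofs in the general setting}

\subsection{Proof of the C\'ea-type lemma with layer normalization}
\label{app:proof}

\begin{assumption}[setting for the general version]
\label{asp}
The notation is that of Section~\ref{sec:setting}.
\begin{enumerate}[label=$(D_{\arabic*})$,leftmargin=3em]
\item $\y\in\R^{n\times d}$ has rank $d$, and $\Qh=E(\col Q)$ with $Q=\y W^Q$.
\item The maps $\cN_K,\cN_V$ are either both the identity or both layer normalizations. A layer normalization acts on each row $\bm z\in\R^d$ by
\[
\Ln(\bm z)=\bm\gamma\odot\frac{\bm z-\bar z\bm 1}{\sqrt{|\bm z-\bar z\bm 1|^2/d+\epsilon}}+\bm\beta,\qquad \bar z=\frac1d\sum_{j=1}^d z_j.
\]
Here $\odot$ is the entrywise product, $\bm 1=(1,\dots,1)$, $\epsilon>0$ is fixed, and $\bm\gamma,\bm\beta\in\R^d$ are trainable.
\item The readout $\rho$ can be any linear functional on $\R^d$.
\end{enumerate}
\end{assumption}

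The original proof also uses $(D_3)$. Two hidden ReLU or SiLU units suffice for it, since both activations satisfy $\sigma(t)-\sigma(-t)=t$. Any vector space of networks that is dense in the continuous functions on compact sets would serve as well. Indeed, only the values on the finitely many rows of $\Attn(\y)$ matter, and a dense subspace of a finite dimensional space is the whole space.

\begin{theorem}[C\'ea-type lemma, general version]
\label{thm:general}
Under Assumption~\ref{asp}, for every $C\in\R^{d\times d}$ there are attention parameters with $\Attn(\y)=QC$. With those for $C=I$, every $f\in\cH$ admits a linear readout such that $g_\theta(\y)=f_h$. Consequently, for every bilinear form $\fb$ on $\Vh\times\Qh$ and every $c>0$,
\[
\min_\theta\|f-g_\theta(\y)\|_{\cH}=\|f-f_h\|_{\cH}
=c^{-1}\min_{q\in\Qh}\max_{0\ne v\in\Vh}\frac{|\fb(v,f_h-q)|}{\|v\|_{\cV}}+\|f-f_h\|_{\cH},
\]
where, as in~\cite{Cao}, $\theta$ ranges over the parameters with $g_\theta(\y)\in\Qh$.
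\end{theorem}

\begin{proof}
We take $\tW^K=\tW^V=W$ and $\cN_K=\cN_V=\cN$, and first arrange that $N:=\cN(\y W)$ has rank $d$. If $\cN$ is the identity, take $W=I$. If $\cN=\Ln$, let $W$ be the inverse of a matrix formed by $d$ independent rows of $\y$, so that $\bm e_1,\dots,\bm e_d$ occur among the rows of $\y W$. Each $\bm e_j$ has mean $1/d$ and variance $(d-1)/d^2$. Hence the choice
\[
\bm\gamma=\sqrt{(d-1)/d^2+\epsilon}\;\bm 1,\qquad \bm\beta=\bm 1/d
\]
gives $\Ln(\bm e_j)=\bm e_j$ for all $j$. These vectors are therefore rows of $N$, and $N$ has rank $d$.

The matrix $S=N^\top N/n$ is invertible, since $\bm a^\top S\bm a=|N\bm a|^2/n>0$ for $\bm a\neq0$. It does not depend on $\tW^Q$. Setting $\tW^Q=W^QCS^{-1}$ in~\eqref{eq:attn} gives $\Attn(\y)=QC$.

Take $C=I$, write $f_h=EQ\bm\lambda$, and let $\rho(\bm z)=\bm z\cdot\bm\lambda$. Then $g_\theta(\y)=f_h$. No element of $\Qh$ is closer to $f$, which proves the first equality. The second follows by taking $q=f_h$.
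\end{proof}

\subsection{Proof of Theorem~\ref{thm:update}}
\label{app:update}

\begin{proof}
The dual norm makes $\Th'$ a finite dimensional Hilbert space. Define $\mathcal B:\Qh\to\Th'$ by $\mathcal Bq=\fb(\cdot,q)$. Let $\Pi$ be the orthogonal projection of $\Th'$ onto the range of $\mathcal B$, and let $R$ be a linear right inverse of $\mathcal B$ on that range. An element $q$ minimizes $\|\ell-\mathcal Bq\|_{\Th'}$ exactly when $\mathcal Bq=\Pi\ell$. Thus $R\Pi\ell$ is a minimizer. Under the LBB condition $\mathcal B$ is injective, so there is no other.

Since the $t_l$ span $\Th$, the map $\ell\mapsto(\ell(t_l))_{l=1}^d$ is injective and has a linear left inverse $L:\R^d\to\Th'$. Put $\tilde q_l:=R\Pi L\bm e_l$. By linearity, $R\Pi\ell=\sum_l\ell(t_l)\tilde q_l$, which is~\eqref{eq:update}.

Finally, choose $C\in\R^{d\times d}$ with $\tilde q_l=EQC\bm e_l$ for all $l$. Theorem~\ref{thm:general} provides parameters with $\Attn(\y)=QC$. The stated readout gives $g_\theta(\y)=\sum_l\ell(t_l)EQC\bm e_l=P\ell$.
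\end{proof}

In the basis update of~\cite{Cao} one has $\fa(v_j,k_l)=h^m(K^\top V)_{lj}$. The $d$ minimizers are then represented by the columns of $h^mQC(K^\top V)$. This is the output of the unnormalized attention with $W^K,W^V$ unchanged and $\tW^Q=nh^mW^QC$.

\subsection{Remarks and generalizations}

\paragraph{Skip connection.}
With $S$ as in the proof of Theorem~\ref{thm:general}, the choice $\tW^Q=(W^Q-I)S^{-1}$ gives $\y+\Attn(\y)=Q$. The best approximation is therefore also attained by a residual layer.

\paragraph{Other normalizations.}
For a single target $f_h=EQ\bm\lambda$, one nonzero entry $S_{ij}$ is enough. With $\tW^Q=S_{ij}^{-1}W^Q\bm\lambda\bm e_i^\top$, the $j$-th column of $\Attn(\y)$ is $Q\bm\lambda$, and the readout selects it. Hence~\eqref{eq:cea} holds for arbitrary maps $\cN_K,\cN_V$, trainable or not, provided that $S\ne0$ for some choice of key and value weights.

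\subsection{An auxiliary result}

Theorems~\ref{thm:simple} and~\ref{thm:general} do not use the LBB condition. Since~\cite{Cao} also verifies that condition for the discrete dot product, we include a direct verification. Let $\psi_1,\dots,\psi_n\in\cV$ be the nodal basis on the test side and $F\bm u:=\sum_iu_i\psi_i$, so that $\Vh=F(\col V)$.

\begin{lemma}[LBB condition for the dot product]
\label{lem:lbb}
Suppose that $\dim\Vh=d$ and $\fb(F\bm w,E\bm u)=h^m\,\bm w\cdot\bm u$. Let $c_E,c_F>0$ be constants, which exist in finite dimensions, such that
\[
\|E\bm u\|_{\cH}\le c_Eh^{m/2}|\bm u|,\qquad\|F\bm u\|_{\cV}\le c_Fh^{m/2}|\bm u|\qquad\text{for all }\bm u\in\R^n.
\]
Then~\eqref{eq:lbb} holds with $c=(c_Ec_F)^{-1}$.
\end{lemma}

\begin{proof}
Since $\dim\Vh=d$, we have $\col V=\col\y\supset\col Q$. Given $0\neq q=E\bm u$ with $\bm u\in\col Q$, the nonzero function $v=F\bm u$ therefore belongs to $\Vh$, and
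\[
\fb(v,q)=h^m|\bm u|^2\ge(c_Ec_F)^{-1}\|v\|_{\cV}\|q\|_{\cH}.\qedhere
\]
\end{proof}

This constant does not depend on $\y$ or on the weights. For $L^2$ norms and piecewise multilinear nodal bases on a uniform Cartesian grid, it does not depend on $n$ either. In that case $\phi_i\ge0$, $\sum_i\phi_i\le1$ and $\int_\Omega\phi_i\le h^m$. The Cauchy--Schwarz inequality gives $(\sum_iu_i\phi_i)^2\le\sum_iu_i^2\phi_i$, and integration shows that $c_E=1$ is admissible. The same holds for $c_F$, so~\eqref{eq:lbb} holds with $c=1$.

\end{document}
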